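# EVERY PRIOR ON MONOTONE FUNCTIONS HAS A COX PHENOMENON FOR EQUAL-TAILED CREDIBLE INTERVALS

Claude

*Autonomous unpublished manuscript*

We study equal-tailed credible intervals for the value $f(x)$ of a monotone regression function, with random design and Gaussian errors. The prior is any distribution on monotone functions and may change with the sample size. The error variance is known or has a prior on a fixed compact subinterval of $(0,\infty)$. We show that, at every fixed credibility level, the worst-case coverage tends to zero at all points $x$ outside a set of vanishing measure. This holds even over infinitely smooth, strictly increasing truths, and no condition is placed on the length of the intervals. For almost every $x$ there is also a fixed smooth monotone truth whose coverage has lower limit zero. The worst-case result extends to one-parameter exponential families. In contrast, when the variance is known, a penalized version of the projection-posterior has at least nominal coverage for every sample size, point, monotone truth and credibility level of at least one half. Its intervals have length of order at most $n^{-1/3}$ at interior points of differentiability, and exceed a local oracle length by a factor of order at most $\sqrt{\log\log n}$. This factor is unavoidable for intervals with monotone endpoints and guaranteed coverage above one half.

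*Key words and phrases.* Monotone regression, credible interval, honest coverage, Cox phenomenon, projection-posterior, immersion posterior.

## 1. Introduction

Let a response $Y$ depend on a predictor $X\in[0,1]$ through $Y=f(X)+\varepsilon$, where $f$ is nondecreasing and $\varepsilon$ is a normal error. A Bayesian analysis places a prior on nondecreasing functions and reports, at each $x$, the interval between two posterior quantiles of $f(x)$. Such intervals are called honest if their coverage has a prescribed lower bound, whatever the point $x$ and the monotone truth. The requirement concerns one point at a time; simultaneous coverage is not demanded. We ask whether any prior meets it.

For frequentist intervals there is no obstacle. Honesty and adaptation conflict under smoothness assumptions (Low [18]), but monotonicity determines the sign of the bias of a one-sided average. Dümbgen [12] obtained honest adaptive bands. Cai, Low and Xia [6] obtained honest intervals whose expected length is optimal, up to a constant, at every monotone function. Asymptotically exact intervals at points of positive derivative were given by Banerjee and Wellner [3] and Deng, Han and Zhang [11].

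Negative results on Bayesian coverage have typically concerned particular priors. Cox [10] and Freedman [14] showed that credible balls of Gaussian priors can have arbitrarily small coverage. Knapik, van der Vaart and van Zanten [17] showed that a rougher prior removes the difficulty. Adaptive credible sets were treated by Szabó, van der Vaart and van Zanten [22] and Belitser [4], using inflation and restrictions on the truth. Undercoverage under partial identification was studied by Moon and Schorfheide [19], and the bias of truncated normal priors on flat stretches by Zhou et al. [24]. In the other direction, Müller and Norets [20] proved that, on a finite parameter space and under regularity conditions, some prior turns a credible set of a given type into a confidence set. These results suggest that poor coverage can be cured by a better prior.

For monotone regression, Chakraborty and Ghosal [7] used an unconstrained conjugate prior and projected each posterior draw on the monotone functions. At a point of positive derivative, they showed that the resulting intervals have a limiting coverage that depends only on the credibility level. They found numerically that it exceeds that level, and removed the excess by recalibration. Wang and Ghosal [23] replaced the projection by more general "immersion" maps, and Groeneboom and Jongbloed [15] related the method to the percentile bootstrap. In [7] and [23], constrained priors are set aside because their posteriors are hard to analyze. This leaves open what the best constrained prior could achieve.

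We show that no constrained prior is honest. For every sequence of priors on monotone functions and every fixed credibility level, the worst-case coverage tends to zero at all but a vanishing fraction of points (Theorem 3.1). Here the errors are Gaussian, with a variance that is known or confined by the prior to a compact range. Thus undersmoothing, hierarchical modelling, a fixed tempering of the likelihood and recalibration to another fixed level all fail. For almost every point, the failure also occurs along a subsequence at a single fixed truth (Theorem 3.2). We are not aware of an earlier result on coverage in monotone regression that applies to all priors.

Immersion posteriors escape this conclusion. With known variance, a penalty of random sign in the max–min formula for the projection gives a distribution on monotone functions whose equal-tailed intervals are honest in finite samples (Theorem 4.1). The approach of [7] can therefore deliver a guarantee that no monotone prior can. The price is a factor $\sqrt{\log\log n}$ in length at some truths, and every honest method based on quantiles of a random monotone function must pay it (Theorem 4.2).

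The main proof looks at the end of a flat stretch of the truth. At each of many scales there, the data cannot tell whether the function has started to rise. An honest posterior must therefore keep mass on functions that stay flat and, at every scale, on functions that have risen. Since the total mass is one, some of it must lie on functions that rise at many scales. But the log posterior odds of these against the flat functions accumulate noise from all those scales, so the two kinds can rarely both retain mass. This last step resembles the argument of Imry and Ma [16] and Aizenman and Wehr [1] that a random field prevents the coexistence of phases.

The negative results concern intervals between posterior quantiles, under priors supported on monotone functions and not depending on the responses. They do not cover inflated intervals, highest posterior density sets or intervals symmetric about an estimator. Our bounds decay very slowly, so they exclude a guarantee but do not predict the shortfall at practical sample sizes.

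Section 2 gives the notation and assumptions. Section 3 contains the results for arbitrary priors, and Section 4 those for immersion posteriors. The proofs are in Section 5, with two auxiliary lemmas in the Appendix.

## 2. Notation, assumptions and the priors

Let $\mathcal F$ be the set of nondecreasing real functions on $[0,1]$. The space $C^\infty[0,1]$ carries the topology of uniform convergence of each derivative. We write $|B|$ for the Lebesgue measure of $B$ and $\Phi$ for the standard normal distribution function. An integral of a function not known to be measurable is an upper integral.

**ASSUMPTION D.** The predictors $X_1,\dots,X_n$ are i.i.d. with a density $g$ on $[0,1]$ satisfying $0<g_1\le g\le g_2<\infty$. The responses are $Y_i=f_0(X_i)+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d. $\mathrm N(0,\sigma_0^2)$ and independent of the predictors.

We write $\boldsymbol X$ and $\boldsymbol Y$ for the two vectors, $D_n=(\boldsymbol X,\boldsymbol Y)$, and $\mathrm P_{f_0}$ for the law of $D_n$.

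**ASSUMPTION P.** For fixed $0<\sigma_1\le\sigma_2<\infty$, the prior $\Pi_n$ is the law of a pair $(f,\sigma)$, where $f$ is a jointly measurable process with paths in $\mathcal F$ and $\sigma\in[\sigma_1,\sigma_2]$. It may depend on $n$ and, measurably, on $\boldsymbol X$. The posterior $\Pi_n(\cdot|D_n)$ is formed with the normal likelihood.

The choice $\sigma_1=\sigma_2=\sigma_0$ corresponds to a known variance. Any other fixed value of $\sigma$ gives a tempered posterior.

For $0<\gamma<1$, the equal-tailed $(1-\gamma)$-credible interval is

$$
I_{n,\gamma}(x)=\{t:\ \Pi_n(f(x)\le t|D_n)\ge\gamma/2,\ \ \Pi_n(f(x)\ge t|D_n)\ge\gamma/2\}. \tag{2.1}
$$

This interval is closed, and it is the largest version when the quantiles are not unique. Its coverage, and its worst-case coverage over a class $\mathcal G$, are

$$
\mathcal C_{n,\gamma}(f_0,x)=\mathrm P_{f_0}\big(f_0(x)\in I_{n,\gamma}(x)\big),\qquad 
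\mathcal C_{n,\gamma}(\mathcal G,x)=\inf_{f_0\in\mathcal G}\mathcal C_{n,\gamma}(f_0,x).
$$

## 3. Pointwise coverage under an arbitrary prior

Failure occurs already within two small classes of truths:

(i) $\mathcal G_n=\{f\in\mathcal U:f'>0\}$, where $\mathcal U$ is any fixed open neighborhood of zero in $C^\infty[0,1]$;

(ii) $\mathcal G_n=\{\bar f+\phi:\ \phi\in C^\infty[0,1],\ 0\le\phi\le K_nn^{-1/3},\ 0\le\phi'\le K_n\}$, where $\bar f\in\mathcal F$ is arbitrary and $K_n\to\infty$ arbitrarily slowly.

The following is the main result.

**THEOREM 3.1.** *Let Assumptions D and P hold.*

(a) *For either class* (i) *or* (ii), *and every $\gamma\in(0,1)$,*

$$
\int_0^1\mathcal C_{n,\gamma}(\mathcal G_n,x)\,dx\to0 .
$$

(b) *For class* (i), *if $\gamma_n\in(0,1)$ and $\gamma_n\sqrt{\log n}/\log\log n\to\infty$, then*

$$
\limsup_{n\to\infty}\int_0^1\mathcal C_{n,\gamma_n}(\mathcal G_n,x)\,dx\le\frac12 .
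$$

Since the sequence of priors is arbitrary, the convergence is uniform over priors. Class (i) shows that bounds on derivatives do not help. Class (ii) shows that the failure occurs near every monotone function, at essentially the cube-root scale. Part (b) shows that a guaranteed coverage above one half cannot be reached even by letting the credibility tend to one at a slow logarithmic rate.

Exceptional points must be allowed. Let the prior choose equally between the two functions that equal $-1$ to the left of $x_0$, equal $1$ to its right, and take the value $\pm1$ at $x_0$. Its interval at $x_0$ is almost surely $[-1,1]$. The theorem says that a prior can be tailored only to a negligible set of points.

The restriction on $\sigma$ can be relaxed. If the posterior gives probability at most $\gamma/4$ to $\{\sigma\notin[\sigma_1,\sigma_2]\}$, then $I_{n,\gamma}(x)$ lies inside the $(1-\gamma/2)$-credible interval of the prior conditioned on $\sigma\in[\sigma_1,\sigma_2]$. Hence (a) holds for any prior whose posterior for $\sigma$ concentrates on a fixed compact subset of $(0,\infty)$, uniformly over $\mathcal G_n$.

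In Theorem 3.1 the unfavorable truth changes with $n$. The next result gives a conclusion of Cox's type for a fixed truth. The notion of a typical truth is topological, as in Freedman [13].

**THEOREM 3.2.** *Let Assumptions D and P hold. For almost every $x_0\in(0,1)$, the set of continuous $f_0\in\mathcal F$ such that*

$$
\liminf_{n\to\infty}\mathrm P_{f_0}\big(f_0(x_0)\in I_{n,\gamma}(x_0)\big)=0\quad\text{for all }\gamma\in(0,1) \tag{3.1}
$$

*contains a dense $G_\delta$ subset of $\mathcal F\cap C[0,1]$, for the uniform norm. It also contains an infinitely differentiable function.*

The phenomenon is not special to normal errors. Let $p_\theta(y)=\exp\{\theta y-b(\theta)\}$ be the densities of a nondegenerate exponential family, with $\theta$ in an open interval $\Theta$. Binary and Poisson regression are examples of the next setting.

**THEOREM 3.3.** *Let the predictors be as in Assumption D, and let the responses be conditionally independent with densities $p_{f_0(X_i)}$. Let $\Pi_n$ be any priors on nondecreasing functions $f:[0,1]\to\Theta$, updated with this likelihood. Let $\mathcal U$ be an open neighborhood in $C^\infty[0,1]$ of a constant $\mu\in\Theta$, consisting of $\Theta$-valued functions, and let $\mathcal G=\{f\in\mathcal U:f'>0\}$. Then $\int_0^1\mathcal C_{n,\gamma}(\mathcal G,x)\,dx\to0$ for every $\gamma\in(0,1)$.*

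## 4. Honest intervals from an immersion posterior

We now show that the quantiles of a data-dependent distribution on monotone functions can be honest, provided that it need not arise from Bayes's rule. Let $\sigma_0$ be known, and order the design as $X_1<\dots<X_n$. A flat prior on $\theta_i=f(X_i)$ gives the unconstrained posterior $\boldsymbol\theta\sim\mathrm N_n(\boldsymbol Y,\sigma_0^2\boldsymbol I_n)$. Write $\bar\theta_{uv}$ for the mean of $\theta_u,\dots,\theta_v$, and put

$$
\kappa(N)=6\sqrt{\log\big(3+|\log_2(N/n^{2/3})|\big)},\qquad
\theta_i^{\pm}=\max_{u\le i}\min_{v\ge i}\Big\{\bar\theta_{uv}\pm\frac{\sigma_0\,\kappa(v-u+1)}{\sqrt{v-u+1}}\Big\}. \tag{4.1}
$$

Both sequences are nondecreasing in $i$. With $\kappa=0$ they reduce to the isotonic projection of $\boldsymbol\theta$. Scale-dependent corrections of this kind are familiar from multiscale confidence bands [12]. The constant 6 has not been optimized.

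Let $i_-(x)=\max\{i:X_i\le x\}$ and $i_+(x)=\min\{i:X_i\ge x\}$. Define $f_\pm(x)=\theta^\pm_{i_\pm(x)}$, with $f_-=-\infty$ to the left of $X_1$ and $f_+=+\infty$ to the right of $X_n$. Let $f^*$ equal $f_-$ or $f_+$ according to an independent fair coin. The law of the monotone function $f^*$ given $D_n$ is an immersion posterior in the sense of [23]. Let $I^*_{n,\gamma}(x)$ be its equal-tailed interval, defined as in (2.1).

Let $N_-(h)$ and $N_+(h)$ be the numbers of design points in $[x-h,x]$ and $[x,x+h]$. We measure length against the oracle balance of local variation and noise,

$$
\omega_n(f_0,x)=\inf_{0<h\le\min(x,1-x)}\Big\{f_0(x+h)-f_0(x-h)+\frac{\sigma_0}{\sqrt{\min(N_-(h),N_+(h))}}\Big\}.
$$

**THEOREM 4.1.** *Let Assumption D hold with $\sigma_0$ known. For every $n$, every design with distinct points, every $f_0\in\mathcal F$, $x\in(0,1)$ and $0<\gamma\le1/2$, the following hold conditionally on $\boldsymbol X$.*

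(a) *The value $f_0(x)$ lies below $I^*_{n,\gamma}(x)$ with probability at most $\gamma/2$, and above it with probability at most $\gamma/2$.*

(b) *For every $0<h\le\min(x,1-x)$ with $N_\pm(h)\ge1$,*

$$
\mathrm E_{f_0}\big(|I^*_{n,\gamma}(x)|\,\big|\,\boldsymbol X\big)\le f_0(x+h)-f_0(x-h)+\sigma_0\sum_{\pm}\frac{\kappa(N_\pm(h))+6/\gamma}{\sqrt{N_\pm(h)}} .
$$

For $n\ge3$, the expected length is thus at most $C_\gamma\sqrt{\log\log n}\;\omega_n(f_0,x)$, with $C_\gamma$ depending only on $\gamma$. If $f_0$ is differentiable at $x$, the choice $h=n^{-1/3}$ shows that the length is $O_P(n^{-1/3})$, the order obtained in [7].

In the white noise model, the intervals of [6] attain the analog of $\omega_n$ with no extra factor, but their endpoints are not required to be monotone in $x$. Quantiles of a random monotone function are always monotone, and this makes the factor necessary.

**THEOREM 4.2.** *Let Assumption D hold. Let $J_n(x)$ be intervals based on $D_n$ whose lower endpoints are nondecreasing in $x$. Suppose that $\mathrm P_{f_0}(f_0(x)\in J_n(x))\ge\beta>1/2$ for all $f_0\in\mathcal F$ and $x\in[1/4,3/4]$. Then, for a constant $c>0$ depending only on $g_1$ and $g_2$,*

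$$
\liminf_{n\to\infty}\ \sup_{f_0\in\mathcal F,\ x\in[1/4,3/4]}\mathrm P_{f_0}\Big(|J_n(x)|\ge c\sqrt{\log\log n}\ \omega_n(f_0,x)\Big)\ge2\beta-1 .
$$

The proof of Theorem 4.1(b) also applies with $\kappa=0$. By Theorem 4.2, the unpenalized projection therefore has no guaranteed coverage above one half, and some correction of it is needed.

## 5. Proofs

In the proofs of Theorem 3.1 and its lemmas, $c$ and $C$ denote positive constants that depend only on $g_1,g_2,\sigma_0,\sigma_1,\sigma_2$. We first describe the truths that are used.

Fix $\bar f\in\mathcal F$, $h\in(0,1)$, and integers $M\ge2$ and $1\le a_1<\dots<a_M$. Put

$$
m=a_M,\qquad k=2m,\qquad t_p=2^p(nh)^{-1/2}\quad(p\ge0).
$$

Call $z\in[h,1]$ *admissible* if $\bar f(z)-\bar f(z-h)\le t_0$. For an admissible $z$, let $\mu=\bar f(z)$ and $x_j=z-4^{-j}h$. Take a nondecreasing $\psi\in C^\infty(\mathbb R)$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and define the reference truth

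$$
f_z(y)=\bar f(y)+t_k\,\psi\big(4^k(y-z)/h\big).
$$

For $1\le p\le m$ and $1\le l\le M$, put $j=p+a_l$ and $w=\mu+t_p-\bar f(x_j)$, and define

$$
f_{z,p,l}(y)=\bar f(y)+w\,\psi\big(4^j(y-x_j)/h+2\big)+(t_k-w)\,\psi\big(4^k(y-z)/h\big).
$$

Admissibility gives $t_p\le w\le2t_p\le t_k$. Hence $\phi=f_{z,p,l}-\bar f$ is smooth, nonnegative, nondecreasing and constant near $x_j$. Moreover,

$$
f_{z,p,l}(x_j)=\mu+t_p,\qquad \|\phi^{(s)}\|_\infty\le\|\psi^{(s)}\|_\infty\,t_k\,(4^k/h)^s\quad(s\ge0). \tag{5.1}
$$

The functions $f_{z,p,l}$ and $f_z$ differ by at most $2t_p$, and only on an interval of length at most $4^{1-j}h$. Therefore $n\int(f_{z,p,l}-f_z)^2g\le16g_24^{-a_l}$, and Pinsker's inequality gives

$$
\|\mathrm P_{f_{z,p,l}}-\mathrm P_{f_z}\|_{\mathrm{TV}}\le C2^{-a_1}. \tag{5.2}
$$

**PROOF OF THEOREM 3.1.** By Lemma 5.1 below, for every admissible $z$,

$$
\frac1{mM}\sum_{p=1}^m\sum_{l=1}^M\mathcal C_{n,\gamma}(f_{z,p,l},x_{p+a_l})\le\Delta, \tag{5.3}
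$$

where

$$
\Delta=\frac1M+C2^{-a_1}+CM\max_{l<M}\Big(\frac{2^{a_l}\log(4/\gamma)}{\gamma\sqrt{a_{l+1}-a_l}}\Big)^{1/2}+\frac{CM4^k}{nh}.
$$

Let $[y_1,y_2]\subset[0,1]$, and let $Z$ be the set of admissible points in $[y_1+h,y_2]$. Suppose that $f_{z,p,l}\in\mathcal G$ for all $z\in Z$ and all $p,l$. For fixed $p$ and $l$, the map $z\mapsto x_{p+a_l}$ is a translation that takes $Z$ into $[y_1,y_2]$. Thus

$$
\int_{y_1}^{y_2}\mathcal C_{n,\gamma}(\mathcal G,x)\,dx\le\int_Z\mathcal C_{n,\gamma}(f_{z,p,l},x_{p+a_l})\,dz+\big|[y_1,y_2]\setminus Z\big| .
$$

Averaging over $p$ and $l$, we obtain

$$
\int_{y_1}^{y_2}\mathcal C_{n,\gamma}(\mathcal G,x)\,dx\le\Delta+\big|[y_1,y_2]\setminus Z\big| . \tag{5.4}
$$

We apply this with $[y_1,y_2]=[0,1]$.

For (a), fix $\eta\in(0,1)$. Choose $M$, then $a_1$, and then $a_2,\dots,a_M$ in turn, so that each of the first three terms of $\Delta$ is at most $\eta$. These choices do not depend on $n$. Hence $\Delta\le3\eta+o(1)$ whenever $nh\to\infty$.

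For class (i), take $\bar f=0$ and $h=\eta$, so that $Z=[\eta,1]$. By (5.1), all the $f_{z,p,l}$ lie in $\mathcal U\cap\mathcal F$ for large $n$. Adding $\delta(y-x)$ to a truth leaves its value at $x$ unchanged, and changes the law of the data arbitrarily little as $\delta\downarrow0$. So the worst-case coverage over $\mathcal U\cap\mathcal F$ equals that over $\mathcal G_n$. Now (5.4) bounds the integral by $4\eta+o(1)$.

For class (ii), take $h=\eta n^{-1/3}$. By (5.1), $\phi\le2^k\eta^{-1/2}n^{-1/3}$ and $\phi'\le\|\psi'\|_\infty8^k\eta^{-3/2}$, so that $f_{z,p,l}\in\mathcal G_n$ for large $n$. Let $V=\bar f(1)-\bar f(0)$. Since $\int_h^1\{\bar f(z)-\bar f(z-h)\}dz\le hV$, Markov's inequality gives

$$
|[0,1]\setminus Z|\le h+hV/t_0=h+V\eta^{3/2}.
$$

Letting $n\to\infty$ and then $\eta\to0$ proves (a) for both classes.

For (b), the hypothesis implies that $\delta_n=\log(4/\gamma_n)/(\gamma_n\sqrt{\log n})\to0$. Take $\bar f=0$, $h=\eta$ and $M=2$. Fix $a_1$ with $C2^{-a_1}\le\eta$, and put $a_2=a_1+\lceil\delta_n\log n\rceil$. The third term of $\Delta$ is $O(\delta_n^{1/4})$. Since $k=o(\log n)$, the fourth term tends to zero, as does every derivative bound in (5.1). Thus (5.4) bounds the integral by $1/2+2\eta+o(1)$. $\square$

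**LEMMA 5.1.** *Under Assumptions D and P, inequality* (5.3) *holds for every $n$, every $\gamma\in(0,1)$ and every admissible $z$.*

**PROOF.** Define the events

$$
E(p,a)=\{\mu+t_p\in I_{n,\gamma}(x_{p+a})\}.
$$

By (5.1) and (5.2), the $(p,l)$ term in (5.3) is at most $\mathrm P_{f_z}(E(p,a_l))+C2^{-a_1}$. We show that, on average over $p$, the events $E(p,a_1),\dots,E(p,a_M)$ are nearly disjoint.

Fix $a<a'$ among $a_1,\dots,a_M$, and put

$$
r=a'-a,\qquad \epsilon=\Big(\frac{2^a\log(4/\gamma)}{\gamma\sqrt r}\Big)^{1/2}.
$$

We claim that

$$
\frac1m\sum_{p=1}^m\mathrm P_{f_z}\big(E(p,a)\cap E(p,a')\big)\le C\epsilon+\frac{C4^k}{nh}. \tag{5.5}
$$

We may assume that $\epsilon\le1$, and then $r\ge2$.

*Step 1: three sets of functions.* For an integer $d\ge1$, let

$$
\begin{aligned}
A_p&=\{f\in\mathcal F:f(x_{p+a'})\le\mu+t_p\},\\
H_p&=\{f\in\mathcal F:f(x_{p+a})\ge\mu+t_p\},\\
R_p&=\{f\in H_p:\ f\in H_q\text{ for at least }d\text{ indices }q\text{ with }p<q<p+r\}.
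\end{aligned}
$$

On $E(p,a)\cap E(p,a')$, both $H_p$ and $A_p$ have posterior probability at least $\gamma/2$, by (2.1). Hence at least one of the following holds:

$$
\Pi_n(H_p\setminus R_p|D_n)\ge\gamma/4, \tag{5.6}
$$

$$
\min\{\Pi_n(A_p|D_n),\ \Pi_n(R_p|D_n)\}\ge\gamma/4. \tag{5.7}
$$

*Step 2: (5.6) holds for few $p$.* A given $f$ belongs to $H_p\setminus R_p$ for at most $d$ among any $r$ consecutive values of $p$. Indeed, if there were $d+1$ such values, then $f$ would lie in $R_p$ for the smallest of them. As $r\le m$, it follows that

$$
\sum_{p=1}^m\Pi_n(H_p\setminus R_p|D_n)\le d\lceil m/r\rceil\le 2dm/r .
$$

So, for every data set, (5.6) holds for at most a fraction $8d/(\gamma r)$ of the indices $p\le m$.

*Step 3: (5.7) is improbable.* Let $N_j$ be the number of design points in $B_j=[x_j,x_{j+1})$. Let $\Omega$ be the event that $|N_j-\mathrm EN_j|\le\mathrm EN_j/2$ for all $0\le j\le k$. Chebyshev's inequality gives $\mathrm P(\Omega^c)\le C4^k/(nh)$. On $\Omega$,

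$$
c2^{-a}\le t_q\sqrt{N_{q+a}}\le C2^{-a}\qquad(0\le q\le k-a). \tag{5.8}
$$

Condition on a design in $\Omega$ and fix $p\le m$. Define a unit vector $\boldsymbol v$ by

$$
v_i=\{(r-1)N_{q+a}\}^{-1/2}\quad\text{if }X_i\in B_{q+a}\text{ for some }p<q<p+r,
$$

and $v_i=0$ otherwise. Put $\tau(f)=\sum_iv_i\{f(X_i)-\mu-t_p\}$.

All the blocks used here lie between $x_{p+a}$ and $x_{p+a'}$. By monotonicity, $\tau\le0$ on $A_p$. If $f\in R_p$, then every summand of $\tau(f)$ is nonnegative. In addition, $f-\mu-t_p\ge t_q-t_p\ge t_q/2$ on $B_{q+a}$ for at least $d$ of the indices $q$. Therefore (5.8) gives

$$
\tau\ge c\rho\ \text{ on }R_p,\qquad\text{where }\rho=d\,2^{-a}r^{-1/2}.
$$

Finally, $|f_z-\mu-t_p|\le2t_p$ on these blocks, so that

$$
|\tau(f_z)|\le2t_p\sum_{p<q<p+r}\sqrt{N_{q+a}}\le C\sum_{q>p}2^{p-q}\le C .
$$

Lemma 5.2 below now bounds the conditional probability of (5.7) by $C\log(4/\gamma)/\rho$.

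*Step 4: conclusion.* By Steps 1–3, the left side of (5.5) is at most

$$
\frac{8d}{\gamma r}+\frac{C2^a\sqrt r\,\log(4/\gamma)}{d}+\frac{C4^k}{nh}.
$$

Take $d=\lceil\gamma r\epsilon\rceil$. Since $1/(\gamma r)\le\epsilon^2\le\epsilon$, this proves (5.5).

Every integer $s\ge0$ satisfies $s\le1+\binom s2$. Applied to the number of events $E(p,a_l)$ that occur, this gives

$$
\sum_{l=1}^M\mathrm P_{f_z}\big(E(p,a_l)\big)\le1+\sum_{l<l'}\mathrm P_{f_z}\big(E(p,a_l)\cap E(p,a_{l'})\big).
$$

Average over $p$, divide by $M$, and use (5.5) with $a_{l'}-a_l\ge a_{l+1}-a_l$. This yields (5.3). $\square$

Bayes's rule enters the proof of Theorem 3.1 only through the next lemma.

**LEMMA 5.2.** *Let Assumptions D and P hold, and condition on $\boldsymbol X$. For a unit vector $\boldsymbol v$ and a real $t$, let $\tau(f)=\sum_iv_i\{f(X_i)-t\}$. Let $A$ and $R$ be measurable sets with $\tau\le0$ on $A$ and $\tau\ge\rho>0$ on $R$. Then, for every $f_0$ and $0<\beta\le1/4$,*

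$$
\mathrm P_{f_0}\big(\Pi_n(A|D_n)\ge\beta,\ \Pi_n(R|D_n)\ge\beta\,\big|\,\boldsymbol X\big)\le C\,\frac{\log(1/\beta)+|\tau(f_0)|}{\rho}.
$$

**PROOF.** We may assume that both sets have positive prior mass. The variable $S=\sum_iv_i(Y_i-t)$ is $\mathrm N(\tau(f_0),\sigma_0^2)$ and is independent of the component of $\boldsymbol Y$ orthogonal to $\boldsymbol v$. Condition on that component. The likelihood of $(f,\sigma)$ then depends on $S=s$ only through the factor $\exp\{-(s-\tau(f))^2/(2\sigma^2)\}$. Let $\Lambda(s)$ be the log posterior odds of $R$ against $A$.

Put $c_0=\sigma_1^2/(4\sigma_2^2)\le1/4$, and let $-c_0\rho\le s<s'\le c_0\rho$. Passing from $s$ to $s'$ adds to the log likelihood the amount

$$
(s'-s)\,\{\tau(f)-(s+s')/2\}/\sigma^2 .
$$

This is at least $3(s'-s)\rho/(4\sigma_2^2)$ on $R$ and at most $(s'-s)\rho/(4\sigma_2^2)$ on $A$. Hence, whatever the prior,

$$
\Lambda(s')-\Lambda(s)\ge(s'-s)\rho/(2\sigma_2^2).
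$$

The event in the lemma requires $|\Lambda(S)|\le\log(1/\beta)$. Within $[-c_0\rho,c_0\rho]$, this confines $S$ to a set of diameter at most $4\sigma_2^2\log(1/\beta)/\rho$. The density of $S$ is at most $1/\sigma_0$, and $\mathrm P(|S|>c_0\rho)\le(\sigma_0+|\tau(f_0)|)/(c_0\rho)$. The result follows. $\square$

**PROOF OF THEOREM 3.2.** Fix $x_0$, $n$ and $\gamma$. Uniform convergence of truths implies convergence of their laws in total variation, and the interval (2.1) is closed. Hence $f\mapsto\mathcal C_{n,\gamma}(f,x_0)$ is upper semicontinuous for the uniform norm. So the sets

$$
O_\nu=\bigcup_{n\ge\nu}\{f:\ \mathcal C_{n,1/\nu}(f,x_0)<1/\nu\},\qquad\nu=2,3,\dots,
$$

are open. Every $f_0\in\bigcap_\nu O_\nu$ satisfies (3.1), because $I_{n,\gamma}\subset I_{n,1/\nu}$ when $\gamma\ge1/\nu$.

Take a countable base of open balls in the complete space $\mathcal F\cap C[0,1]$. For large $n$, each ball $\mathcal V$ contains the class (ii) built on its center with $K_n=\log n$. By Theorem 3.1(a) and Fatou's lemma,

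$$
\liminf_n\mathcal C_{n,1/\nu}(\mathcal V,x_0)=0
$$

for almost every $x_0$, simultaneously for all $\mathcal V$ and $\nu$. For such $x_0$, each $O_\nu$ is dense. Baire's theorem gives the first assertion.

For the second, consider rational $0\le y_1<y_2\le1$. Among the smooth members of $\mathcal F$ that are constant on $[y_1,y_2]$, choose a countable set that is dense in the $C^\infty$ topology. Let $\bar f$ be one of these, and let $\mathcal V$ belong to a countable base of its $C^\infty$ neighborhoods in $\mathcal F$. With $h$ fixed, every $z\in[y_1+h,y_2]$ is admissible. Also, $f_{z,p,l}$ lies in $\mathcal V$ for large $n$ and is constant near $x_{p+a_l}$. The derivation of (5.4) and the choices made after it therefore give

$$
\int_{y_1}^{y_2}\inf\{\mathcal C_{n,1/\nu}(f,x):f\in\mathcal V,\ f\text{ constant near }x\}\,dx\to0 .
$$

Discard the countably many null sets arising from Fatou's lemma. For any remaining $x_0$, let $\mathcal X$ be the closure in $C^\infty[0,1]$ of the smooth members of $\mathcal F$ that are constant near $x_0$. This space is nonempty and completely metrizable. Each $O_\nu\cap\mathcal X$ is open in it and, by the last display, dense. Hence $\mathcal X\cap\bigcap_\nu O_\nu$ is nonempty. $\square$

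**PROOF OF THEOREM 3.3.** Use the same construction with $\bar f=\mu$, and with $h$, $M$ and $a_1,\dots,a_M$ fixed. Constants may now depend on the family and on $\mu$. Since $b''$ is bounded near $\mu$, (5.2) holds for large $n$. The only other use of normality was the appeal to Lemma 5.2 in Step 3. In the notation of that step, and with $\beta=\gamma/4$, we show instead that

$$
\limsup_{n\to\infty}\mathrm P_{f_z}\big(\text{(5.7) holds}\big)\le C\{\log(1/\beta)/\rho\}^{1/2}. \tag{5.9}
$$

This suffices. With $d=\lceil r^{3/4}\rceil$ and $a$ fixed, both $d/r$ and $1/\rho$ tend to zero as $r\to\infty$. So $a_2,\dots,a_M$ can again be chosen in turn to make the upper limits of the averages in (5.5) as small as desired.

We prove (5.9) by a coupling argument, in the spirit of Chatterjee [8]. Condition on a design in $\Omega$; all estimates below are uniform over such designs, and $\max_iv_i\to0$. We may assume that $A_p$ and $R_p$ have positive prior mass. Let $Q_\theta$ be the quantile function of $p_\theta$, which is nondecreasing in $\theta$. With i.i.d. uniform variables $U_i$, put

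$$
Y_i^{s}=Q_{f_z(X_i)+sv_i}(U_i),\qquad s\ge0 .
$$

For fixed $s$ and large $n$, Pinsker's inequality shows that the laws of $\boldsymbol Y^s$ and $\boldsymbol Y^0$ are within $Cs$ in total variation.

Fix $s\ge0$ and $\delta>0$. The increments $W_i=Y_i^{s+\delta}-Y_i^s$ are independent and nonnegative, and vanish when $v_i=0$. Their means are at least $c\delta v_i$. Their second moments tend to zero uniformly, because $\theta\mapsto Q_\theta$ is continuous in $L_2[0,1]$. By Chebyshev's inequality, with probability tending to one,

$$
N_{q+a}^{-1/2}\sum_{X_i\in B_{q+a}}W_i\ge c\,\delta\,r^{-1/2}\qquad\text{for all }p<q<p+r .
$$

On this event, $\sum_i\{f(X_i)-\mu-t_p\}W_i$ is nonpositive on $A_p$. By (5.8), it is at least $c_1\delta\rho$ on $R_p$, for a constant $c_1>0$. Hence the log posterior odds of $R_p$ against $A_p$ increase by at least $c_1\delta\rho$ from $\boldsymbol Y^s$ to $\boldsymbol Y^{s+\delta}$.

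Take $\delta=3\log(1/\beta)/(c_1\rho)$ and $T=\lceil\delta^{-1/2}\rceil$. With probability tending to one, (5.7) holds for at most one of the data sets $\boldsymbol Y^0,\boldsymbol Y^\delta,\dots,\boldsymbol Y^{(T-1)\delta}$. Its probability under $\boldsymbol Y^0$ is therefore at most $1/T+C(T-1)\delta+o(1)$. This is (5.9). $\square$

**PROOF OF THEOREM 4.1.** Write $Y_i=f_0(X_i)+\sigma_0\xi_i$ and $\theta_i=Y_i+\sigma_0\xi_i'$, where $\boldsymbol\xi$ and $\boldsymbol\xi'$ are independent standard normal vectors.

(a) We treat the lower side. If $x<X_1$, there is nothing to prove. Otherwise let $i=i_-(x)$ and

$$
K=\Big\{\boldsymbol w\in\mathbb R^n:\ \sum_{u=i-N+1}^iw_u\le\kappa(N)\sqrt N\ \text{ for }1\le N\le i\Big\}.
$$

Taking $v=i$ in (4.1) and using the monotonicity of $f_0$, we see that $\boldsymbol\xi+\boldsymbol\xi'\in K$ implies $f_-(x)\le f_0(x)$. Let $\pi(\boldsymbol\xi)=\mathrm P(\boldsymbol\xi+\boldsymbol\xi'\in K|\boldsymbol\xi)$. The posterior probability of $f^*(x)\le f_0(x)$ is then at least $\pi(\boldsymbol\xi)/2$. So $f_0(x)$ can lie below the interval only if $\pi(\boldsymbol\xi)<\gamma$. By Lemmas A.1 and A.2, this has probability at most $\gamma/2$. For the upper side, take $u=i_+(x)$ in (4.1) and reverse the signs of the noise vectors.

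(b) Let $N=N_+(h)$ and $v=i_+(x)+N-1$. Let $W$ be the maximum, over $u\le i_+(x)$, of the absolute value of the mean of $\xi_u+\xi_u',\dots,\xi_v+\xi_v'$. Sample means form a reverse martingale, so Doob's $L_2$ inequality gives $\mathrm EW\le2\sqrt{2/N}$. Since $\kappa(N)/\sqrt N$ is decreasing,

$$
f^*(x)\le f_+(x)\le f_0(x+h)+\sigma_0\kappa(N)/\sqrt N+\sigma_0W .
$$

By Markov's inequality given the data, the upper endpoint of $I^*_{n,\gamma}(x)$ is at most

$$
f_0(x+h)+\sigma_0\kappa(N)/\sqrt N+(2\sigma_0/\gamma)\,\mathrm E(W|\boldsymbol\xi).
$$

The lower endpoint is bounded in the same way, by taking $u=i_-(x)-N_-(h)+1$. Taking expectations and using $4\sqrt2<6$ completes the proof. $\square$

**PROOF OF THEOREM 4.2.** We mix over scales, as in the lower bounds for adaptive testing of Spokoiny [21] and Armstrong [2]. Put

$$
k=\lfloor(\log_2n)/4\rfloor,\qquad \lambda=\tfrac12\log k,\qquad \delta_j=\sigma_02^j\sqrt{\lambda/(2g_2n)} .
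$$

Let $f_0=\mathbb 1_{(1/2,1]}$ and $f_j=f_0+\delta_j\mathbb 1_{T_j}$, where $T_j=[1/2-4^{-j},1/2]$ and $1\le j\le k$. These functions lie in $\mathcal F$ for large $n$.

With probability tending to one, each $T_j$ contains at most $2g_2n4^{-j}$ design points, and each half of it contains at least $g_1n4^{-j}/4$. Given such a design, the likelihood ratios $L_j$ of $f_j$ to $f_0$ satisfy $\mathrm E_{f_0}(L_jL_l|\boldsymbol X)\le\exp(\lambda2^{-|j-l|})$. The conditional chi-square divergence of the uniform mixture from the law under $f_0$ is thus at most

$$
k^{-2}\sum_{j,l}\big(e^{\lambda2^{-|j-l|}}-1\big)\le k^{-2}e^\lambda\sum_{j,l}2^{-|j-l|}\le3k^{-1/2}.
$$

Hence $\|k^{-1}\sum_j\mathrm P_{f_j}-\mathrm P_{f_0}\|_{\mathrm{TV}}\to0$.

Under $f_0$, the lower endpoint of $J_n(1/2)$ is nonpositive with probability at least $\beta$. For some $j$, the same event therefore has probability at least $\beta-o(1)$ under $f_j$. Let $x$ be the midpoint of $T_j$. On that event, the lower endpoint of $J_n(x)$ is nonpositive too. Also, $J_n(x)$ contains $f_j(x)=\delta_j$ with probability at least $\beta$. So $|J_n(x)|\ge\delta_j$ with probability at least $2\beta-1-o(1)$.

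For the designs above, $\omega_n(f_j,x)\le2^{j+1}\sigma_0/\sqrt{g_1n}$. Thus $\delta_j\ge\{g_1\lambda/(8g_2)\}^{1/2}\omega_n(f_j,x)$. As $\lambda\sim\frac12\log\log n$, the result follows. $\square$

## APPENDIX

**LEMMA A.1.** *The function $\kappa(N)/\sqrt N$ is decreasing. If $S_N$ is a random walk with $\mathrm N(0,2)$ steps, then $\mathrm P(S_N>\kappa(N)\sqrt N\text{ for some }N\ge1)\le1/8$.*

**PROOF.** As a function of $\log N$, $\log\kappa^2(N)$ has slope at most $1/(3\log3\,\log2)<1$. This gives the first assertion.

For $l\in\mathbb Z$, let $l^*=l$ if $l\ge0$ and $l^*=-l-1$ otherwise. On the range $2^l\le N/n^{2/3}<2^{l+1}$, we have $\kappa^2(N)N\ge36\cdot2^ln^{2/3}\log(3+l^*)$. The maximal inequality $\mathrm P(\max_{N\le T}S_N\ge y)\le e^{-y^2/(4T)}$ bounds the probability of a crossing in this range by $(3+l^*)^{-9/2}$. The sum over $l$ is at most $2\int_2^\infty u^{-4}du=1/12$. $\square$

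**LEMMA A.2.** *Let $\boldsymbol\xi$ and $\boldsymbol\xi'$ be independent standard normal vectors. Let $K$ be a Borel set with $\mathrm P(\boldsymbol\xi+\boldsymbol\xi'\notin K)\le1/8$, and put $\pi(\boldsymbol y)=\mathrm P(\boldsymbol y+\boldsymbol\xi'\in K)$. Then $\mathrm P(\pi(\boldsymbol\xi)<\gamma)\le\gamma/2$ for $0<\gamma\le1/2$.*

**PROOF.** We may assume that the complement of $K$ has positive Lebesgue measure, so that $0<\pi<1$. The Neyman–Pearson lemma gives

$$
\pi(\boldsymbol y')\le\Phi\big(\Phi^{-1}(\pi(\boldsymbol y))+\|\boldsymbol y'-\boldsymbol y\|\big),
$$

a bound also used in [9]. Thus $G=\Phi^{-1}\circ\pi$ is 1-Lipschitz. With $z_0=\Phi^{-1}(3/4)$, Markov's inequality gives $\mathrm P(G(\boldsymbol\xi)\ge z_0)\ge1/2$.

For a 1-Lipschitz function with this property, the Gaussian isoperimetric inequality (Borell [5]) states that $\mathrm P(G(\boldsymbol\xi)<z_0-t)\le\Phi(-t)$ for $t\ge0$. Hence

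$$
\mathrm P(\pi(\boldsymbol\xi)<\gamma)\le\Phi\big(\Phi^{-1}(\gamma)-z_0\big).
$$

Since $\Phi$ is log-concave, $\Phi(y-z_0)/\Phi(y)$ is nondecreasing in $y$. It equals $1/2$ at $y=0$, so the last bound is at most $\gamma/2$. $\square$
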